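# Sharp Limits to the Selection Advantage of Penalized Empirical Likelihood for Weak Effects in the Cox Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wu and Zhao (2019) reported from simulations that penalized empirical likelihood selects variables in the sparse Cox model better than penalized partial likelihood. We determine how far such an advantage can go when the model is correct, the covariates are bounded, the dimension is fixed and the effect $b$ to be detected is small. The exponential rates of the selection errors are compared at order $b^4$, the first order at which they can differ.

Consider one time-fixed covariate that is independent of censoring and is not a balanced binary variable. Empirical likelihood can then have the better trade-off only where the false-negative exponent is more than four times the false-positive exponent under the subset penalty, or nine times under the LASSO. Both constants are sharp. With i.i.d. covariates of this kind, equal nonzero effects and optimally tuned subset penalties, empirical likelihood misses the true support exponentially more often. An explicit design with time-dependent covariates reverses this conclusion. For vanishing tuning parameters such as that of BIC, one symmetric covariate of the above kind and a common censoring time, the better method changes at a censoring rate of about 16.6%.

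**Keywords:** Bias-corrected empirical likelihood; error exponent; large deviations; partial likelihood; right censoring; variable selection

## 1 Introduction

The model of Cox (1972) is the standard tool for deciding which covariates affect a censored survival time. Selection by penalized partial likelihood (PL) was developed by Tibshirani (1997) and Fan and Li (2002). Penalized empirical likelihood (EL) was studied by Tang and Leng (2010), Leng and Tang (2012) and Chang *et al.* (2018), and for censored data by Tang *et al.* (2020). Wang *et al.* (2019) penalized the bias-corrected EL of Sun *et al.* (2009) and Zhao and Jinnah (2012). They obtained the same oracle limit as for PL and observed fewer false positives in simulations. An oracle property only says that the selection error tends to zero, so it cannot rank the two methods.

The closest earlier comparison is that of Lazar and Mykland (1998). Under contiguous alternatives, they found that empirical and parametric likelihood have the same power to second order, and that either may be better at third order. Differences of this kind are governed by statistical curvature (Efron 1975; Amari 1985), and our calculation is a large-deviation counterpart of that theory. Kitamura (2001) and Kitamura *et al.* (2012) studied the large-deviation optimality of EL among tests that control the error over a whole moment model. Those results do not decide our question, since PL is calibrated only within the Cox model and the bias-corrected EL contains an estimated hazard. To our knowledge, the selection error exponents of the two methods have not been compared.

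We make this comparison for bounded covariates and weak effects. It depends on two constants $K$ and $D$ of the design. With vanishing tuning parameters EL is better if $D>0$, and with optimal tuning it is better if $K<2D$. For one time-fixed covariate, independent of censoring and not balanced binary, we prove the sharp bound $K>4D$. This confines the advantage of EL to one end of the trade-off curve. For time-dependent covariates we show that $K/D$ can be positive and arbitrarily small.

Section 2 defines the selection errors and states the theorems. Section 3 evaluates them in two examples, and Section 4 discusses their scope. All theorems are proved in the Appendix.

## 2 Methodology

We observe $n$ independent copies of $(x,Z,\delta)$, where $Z=\min(T,C)$ and $\delta=\mathbb I(T<C)$. Given the covariate path $x$, the survival time $T$ has hazard $h_0(t)\exp\{x(t)^\top\beta\}$. Let $N(t)=\delta\,\mathbb I(Z\le t)$ and $Y(t)=\mathbb I(Z\ge t)$. The dimension $p$ is fixed, and the following conditions are assumed throughout.

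- **(C1)** The path $x$ lies in a compact set of continuous functions from $[0,\tau]$ to $\mathbb R^p$.
- **(C2)** $T$ and $C$ are independent given $x$. Moreover $C\le\tau$, $P(C=\tau)>0$ and $\int_0^\tau h_0<\infty$.
- **(C3)** The information matrix $I$ at the reference parameter $\beta_0$ is nonsingular. Likelihoods are maximized over a compact convex set with $\beta_0$ in its interior.

Put $S_j(\beta,t)=n^{-1}\sum_i x_i(t)^{\otimes j}Y_i(t)e^{x_i(t)^\top\beta}$, $\bar x=S_1/S_0$ and $d\hat H=n^{-1}\sum_i dN_i/S_0$. The log partial likelihood is $l_{PL}(\beta)=\sum_i\int(x_i^\top\beta-\log S_0)\,dN_i$. The bias-corrected log empirical likelihood ratio is

$$l_{EL}(\beta)=-\sup_\lambda\sum_{i=1}^n\log\{1+\lambda^\top W_i(\beta)\},\qquad W_i(\beta)=\int(x_i-\bar x)\,(dN_i-Y_ie^{x_i^\top\beta}d\hat H).\tag{2.1}$$

The supremum is over those $\lambda$ for which all the logarithms are defined. The index $m$ stands for either EL or PL.

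### 2.1 Errors in variable selection

We begin with the decision about one covariate. Let $\mathcal A\subset\{1,\dots,p\}$ contain $1$ and the support of $\beta_0$, and suppose that $\beta_{10}=0$. Method $m$ maximizes $l_m(\beta)-np_\gamma(|\beta_1|)$ over vectors supported on $\mathcal A$, with ties resolved in favor of $\hat\beta_1=0$. All $p$ estimating equations are kept in (2.1).

Let $P_0$ be the law with parameter $\beta_0$, and let $\bar x_0(t)$ be the limit of $\bar x(\beta_0,t)$ under $P_0$. Let $v$ minimize $v^\top Iv$ among vectors supported on $\mathcal A$ with $v_1=1$, and call the minimum $\sigma^2$. Put $f(t)=v^\top\{x(t)-\bar x_0(t)\}$.

The alternative $P_b$ multiplies the hazard of $P_0$ by $e^{bf(t)}$ and keeps the law of $(x,C)$. It is the Cox model with $\beta_1=b$ in the least favorable direction. If $x_1$ is centered and independent of the other covariates and $C$, it simply replaces $\beta_1=0$ by $\beta_1=b$. We take $b>0$. The two error probabilities are

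$$FP_m(\gamma)=P_0(\hat\beta_1\ne0),\qquad FN_m(\gamma)=P_b(\hat\beta_1=0).$$

The penalties fall into two classes, each with an index $\kappa$ and an effective threshold $r$.

- $\kappa=1/2$ and $r=\sqrt2\gamma/\sigma$ for the subset penalty $\gamma^2\mathbb I(t\neq0)$. This class also contains hard thresholding, $\gamma^2-(\gamma-t)_+^2$, provided $\sigma^2<2$.
- $\kappa=1$ and $r=\gamma/\sigma^2$ for the LASSO. This class also contains SCAD, $p_\gamma'(t)=\min\{\gamma,(a\gamma-t)_+/(a-1)\}$ with $a>2$, provided $\sigma^2>1/(a+1)$.

BIC is the subset penalty with $\gamma^2=(\log n)/(2n)$.

Let $d\Lambda=Ye^{x^\top\beta_0}h_0\,dt$ and $M=N-\Lambda$. The efficient score and its predictable variation are

$$g=\int f\,dM,\qquad V=\int f^2\,d\Lambda .$$

Let $\mathcal T$ be the closed span in $L^2(P_0)$ of the scores $\int\{a(t)+u^\top x(t)\}\,dM$, with $a(\cdot)$ bounded and $u\in\mathbb R^p$. Let $k$ be the residual of $g^2-V$ after projection on $\mathcal T$, and define

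$$K=E_0(k^2),\qquad D=E_0(kV).\tag{2.2}$$

### 2.2 Asymptotic properties

Write $E_m^+(\gamma)$ and $E_m^-(\gamma)$ for the limits of $-n^{-1}\log FP_m(\gamma)$ and $-n^{-1}\log FN_m(\gamma)$. Following Chernoff (1952), let $E^*_m$ be the limit of $-n^{-1}\log\inf_{\gamma>0}\{FP_m(\gamma)+FN_m(\gamma)\}$. Limits in $n$ are always taken with $b$ fixed.

**Theorem 2.1.** *Fix $s\in(0,1)$. For all sufficiently small $b>0$, the exponents below exist and have the following properties.*

*(a) There are tuning parameters $\gamma_m$ with $E^+_m(\gamma_m)=\sigma^2s^2b^2/2$. They satisfy $E^-_m(\gamma_m)=\sigma^2(1-s)^2b^2/2+O(b^3)$ and*

$$E^-_{EL}(\gamma_{EL})-E^-_{PL}(\gamma_{PL})=\frac{\kappa s(1-s)}2\Big[\{1-2(1-\kappa)s\}D-\kappa sK\Big]b^4+O(b^5).\tag{2.3}$$

*(b) $E_m^*=\sigma^2b^2/8+O(b^3)$, and*

$$E^*_{EL}-E^*_{PL}=\frac{\kappa^2}{32}(2D-K)\,b^4+O(b^5).\tag{2.4}$$

To leading order, $s$ is the selection threshold as a fraction of the effect. We say that EL *wins at $s$* if the bracket in (2.3) is positive, and *loses at $s$* if it is negative. When $D>0$, EL wins exactly for

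$$s<s^*=\frac{D}{\kappa K+2(1-\kappa)D}.$$

The next theorem treats the tuning sequences assumed by Wang *et al.* (2019).

**Theorem 2.2.** *Let $\mathcal A=\{1,\dots,p\}$ and let $b>0$ be sufficiently small. Suppose that $\gamma_n\to0$ and $\sqrt n\gamma_n\to\infty$, with corresponding thresholds $r_n$. Then $\log FP_m(\gamma_n)\sim-n\sigma^2r_n^2/2$ for both methods, and*

$$\lim_{n\to\infty}\frac1{nr_n}\log\frac{FN_{PL}(\gamma_n)}{FN_{EL}(\gamma_n)}=\frac\kappa2Db^3+O(b^4).\tag{2.5}$$

*If $D>0$, there is a constant $c_b>1$ such that*

$$FP_{EL}(c_b\gamma_n)=o\{FP_{PL}(\gamma_n)\}\quad\text{and}\quad FN_{EL}(c_b\gamma_n)=o\{FN_{PL}(\gamma_n)\}.$$

*If $D<0$, the same holds with EL and PL interchanged.*

### 2.3 A sharp bound and recovery of the support

By the *one-covariate design* we mean $p=1$, $\beta_0=0$, $h_0=1$ and $x(t)=\xi\varphi(t)$. Here $\varphi$ is continuous and deterministic, and $\xi$ is bounded and independent of $C$, with mean $0$ and variance $1$. For another baseline hazard, the formulas for $K$ and $D$ hold on the cumulative hazard scale.

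**Theorem 2.3.** *In the one-covariate design, let $\varphi\equiv1$ and $P(\xi^2=1)<1$. Then $K>0$ and*

$$K>4D.$$

*If $E\xi^3=0$, then $K>5D$. Neither constant can be increased.*

*Consequently, EL loses at every $s\ge1/3$ when $\kappa=1/2$, and at every $s\geq1/4$ when $\kappa=1$. For each smaller $s$, there is a design of this kind in which it wins.*

Since $E^-_m/E^+_m\to(1-s)^2/s^2$ as $b\to0$, EL can win only where this limiting ratio exceeds $4$ for $\kappa=1/2$, or $9$ for $\kappa=1$.

We finally penalize all coefficients of a sparse model.

**Theorem 2.4.** *Let $x_j(t)=\xi_j\varphi(t)$, where $\xi_1,\dots,\xi_p$ are independent copies of $\xi$, independent of $C$, and let $h_0=1$. Assume (C3) at $\beta_0=0$. Let the true parameter be $(b,\dots,b,0,\dots,0)^\top$, with $q$ nonzero entries and $1\le q<p$. Apply the subset penalty to every coefficient, and let $\Pi_m$ be the infimum over $\gamma>0$ of the probability that method $m$ selects a wrong support. Then, for sufficiently small $b>0$,*

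$$\lim_{n\to\infty}\frac1n\log\frac{\Pi_{EL}}{\Pi_{PL}}=\frac{K-2D}{128}\,b^4+O(b^5),\tag{2.6}$$

*where $K$ and $D$ are those of the one-covariate design. In particular, the limit is positive if $\varphi\equiv1$ and $P(\xi^2=1)<1$.*

## 3 Examples and Applications

Consider the one-covariate design with $E\xi^3=0$ and $w=\operatorname{var}(\xi^2)>0$. Put $\Phi(t)=\int_0^t\varphi$, $\Psi(t)=\int_0^t\varphi^2$ and $\nu(dt)=e^{-t}P(C\ge t)\,dt$. Section A.3 shows that

$$K=w\int\varphi^2(\varphi-2\Phi)^2\,d\nu,\qquad D=w\int\varphi^2(\Phi^2-\Psi)\,d\nu.\tag{3.1}$$

### 3.1 A censoring threshold

For $\varphi\equiv1$, integration gives

$$D=w\,E\{1-(1+C+C^2)e^{-C}\},\qquad K-5D=w\,E\{(C+C^2)e^{-C}\}.\tag{3.2}$$

If $C\equiv\tau$, then $D$ has the sign of $e^\tau-1-\tau-\tau^2$. This function has one positive root, $\tau\approx1.793$, where the null censoring rate $e^{-\tau}$ is about 16.6%. By Theorem 2.2, for weak effects and vanishing tuning parameters, EL can improve on both errors of PL below this rate. Above it, PL can improve on both errors of EL.

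**Table 1.** Values computed from (3.2). EL wins for $s<s^*$.

| Censoring rate | $D/w$ | $K/w$ | $s^*$ for $\kappa=1/2$ | $s^*$ for $\kappa=1$ |
|---|---|---|---|---|
| $\to0$ | 1 | 5 | 2/7 | 1/5 |
| 5% | 0.35 | 2.36 | 0.23 | 0.15 |
| 10% | 0.14 | 1.46 | 0.16 | 0.10 |
| 35% | −0.10 | 0.24 | never wins | never wins |

### 3.2 Time-dependent covariates

Take $\varphi(t)=e^{\alpha t}$ with $1<\alpha<2$, and $C\equiv\tau$. As $t\to\infty$, we have $\Phi\sim\varphi/\alpha$ and $\Psi\sim\varphi^2/(2\alpha)$. Both integrals in (3.1) diverge as $\tau\to\infty$. Hence $D>0$ for large $\tau$, and

$$\frac KD\to\frac{(1-2/\alpha)^2}{\alpha^{-2}-(2\alpha)^{-1}}=2(2-\alpha).$$

The ratio can therefore be arbitrarily small. For every $s<1$ and either value of $\kappa$, EL wins at $s$ in some correctly specified Cox model.

For a concrete case, take $\alpha=3/2$ and $\tau=2$. Then (3.1) gives

$$\frac{9(2D-K)}w=\int_0^2(e^{5t}-8e^{7t/2}-2e^{2t})\,dt=\frac{e^{10}-1}5-\frac{16(e^7-1)}7-(e^4-1)>1800.$$

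By Theorem 2.4, for small $b$, optimally tuned subset selection by PL fails exponentially more often than by EL in this design.

## 4 Discussions

The constants have a simple meaning. EL standardizes the score by the sample second moment of the residuals, as in Lin and Wei (1989), whereas PL uses the observed information. The function $k$ is the influence function of the difference. In the most likely samples that completely hide an effect $b$, this difference is about $-Db^2/2$. When $D>0$, EL therefore uses the smaller variance in the samples where an omission threatens. The price is additional noise, measured by $K$.

The results concern bounded covariates, weak effects and very small error probabilities. They neither confirm nor contradict the tables of Wang *et al.* (2019), which use Gaussian covariates and strong effects. For a balanced binary time-fixed covariate, $K=D=0$ and our expansion gives no ranking. We do not know whether $K\ge4D$ persists for time-fixed covariates under covariate-dependent censoring.

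## A Appendix: Proofs of Theorems

Write $Q\psi=\int\psi\,dQ$, $Q_n$ for the empirical law, $\|Q-Q'\|$ for total variation distance and $KL$ for Kullback–Leibler divergence. The letters $c,c'$ denote positive constants. Remainders that are functions of an observation are bounded uniformly outside a $P_0$-null set.

A functional $F$ on a convex set of laws is called *smooth* if it has von Mises derivatives of every order, with measurable kernels that are uniformly bounded at each order. If $F$ also has a Euclidean argument, mixed derivatives are included. The first kernel, centered under $Q$, is denoted by $\dot F_Q$. Thus

$$|F(Q')-F(Q)-Q'\dot F_Q|\le c\|Q'-Q\|^2,\qquad\sup|\dot F_{Q'}-\dot F_Q|\le c\|Q'-Q\|.$$

By the chain rule, smoothness is preserved under smooth composition and under integration of a uniformly smooth family against $Q$. It also passes to implicit functions whose Jacobian is uniformly nonsingular.

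### A.1 Proof of Theorem 2.1

Define $S_j$, $\bar x$, $H$, $W$ and the per-observation log partial likelihood $l(\beta;Q)$ by replacing sample averages with expectations under $Q$. Put

$$U=\nabla l=QW,\qquad A=-\nabla^2l,\qquad B=Q(WW^\top).$$

Let $\tilde\beta(Q)$ solve $U=0$, and set

$$L_{PL}(\beta;Q)=l(\tilde\beta(Q);Q)-l(\beta;Q),\qquad L_{EL}(\beta;Q)=\sup_\lambda Q\log(1+\lambda^\top W).$$

Let $\mathcal L_m(t;Q)$ be the minimum of $L_m$ over vectors supported on $\mathcal A$ with $\beta_1=t$. Let $\theta_m(Q)$ minimize $\mathcal L_m$, and let $G_m(Q)$ be the second derivative of $\mathcal L_m$ at that point.

By a neighborhood of $P_0$ we mean a set $\{Q:\max_i|Q\psi_i-P_0\psi_i|<\eta\}$ defined by finitely many bounded functions.

**Lemma A.1.** *There are a neighborhood $\mathcal N$ of $P_0$, a number $\gamma_0>0$ and functionals $R_m$, smooth on the set of all laws, with the following properties. If $Q_n\in\mathcal N$ and $\gamma\le\gamma_0$, then $\hat\beta_1\neq0$ if and only if $|R_m(Q_n)|>r$. On $\mathcal N$,*

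$$R_m=\theta_m(G_m/\sigma^2)^\kappa+\theta_m^2\Gamma_m,\tag{A-1}$$

*where $\theta_m,G_m,\Gamma_m$ are smooth and $\Gamma_m(P_0)$ is determined by $\kappa$, $\sigma$ and $\mathcal L_m'''(0;P_0)$.*

*Proof.* By (C1) and the monotonicity of $Y$, the integrands of $S_0,S_1,S_2$ can be covered by finitely many brackets of arbitrarily small $L^1(P_0)$ size. The same is true of the functions $\delta\,\mathbb I(Z\le t)a(Z)$, with $a(\cdot)$ in a set that is totally bounded in the supremum norm. Hence $S_j,W,U,A,B$ are uniformly as close as we wish to their values at $P_0$ on a small enough neighborhood. There $S_0$ is bounded below by (C2), so these functionals are smooth.

At $(\beta_0,P_0)$ we have $U=0$ and $A=B=I$. Near this point, the implicit function theorem gives a smooth root $\tilde\beta$ and a smooth multiplier $\lambda$. Both are global maximizers by concavity. Thus $L_m$ is smooth there, with Hessian close to $I$.

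Outside a fixed small ball around $\beta_0$, concavity of $l$ bounds $L_{PL}$ and $\|U\|$ away from zero. Taking $\lambda$ to be a small multiple of $U$ does the same for $L_{EL}$. After shrinking the neighborhood and $\gamma_0$, all penalized minimizers therefore lie in the ball.

For the subset penalty, take $R_m=\operatorname{sgn}(\theta_m)[2\{\mathcal L_m(0)-\mathcal L_m(\theta_m)\}]^{1/2}/\sigma$. Hard thresholding has the same minimizers, because its criterion is strictly concave on each half of $0<|t|<\gamma$ when $\mathcal L_m''<2$.

For the LASSO, take $R_m=-\mathcal L_m'(0)/\sigma^2$. SCAD makes the same decision when $\mathcal L_m''>1/(a+1)$, because $0\le\gamma|t|-p_\gamma(|t|)\le t^2/\{2(a+1)\}$.

Taylor's formula at $\theta_m$, with integral remainder, gives (A-1) in both cases. Finally, multiply both $R_m$ by the same smooth cutoff in the variables $Q\psi_i$, equal to one on a smaller neighborhood $\mathcal N$, and extend by zero. $\square$

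**Lemma A.2.** *Let $\Delta=R_{EL}-R_{PL}$. Then $\dot R_{m,P_0}=g/\sigma^2$, and there is a constant $\omega$ such that, as $t\to0$,*

$$\Delta(P_t)=\omega t^3+O(t^4),\qquad\dot\Delta_{P_t}=-\kappa tk/\sigma^2+O(t^2),\tag{A-2}$$

$$P_0(k\dot R_{PL,P_t})=-(1-\kappa)tD/\sigma^2+O(t^2).\tag{A-3}$$

*Proof.* *Step 1: identification of $k$.* Let $\Xi(Q)=B-A$, evaluated at $\tilde\beta(Q)$. We have

$$v^\top Bv=Q(v^\top W)^2,\qquad v^\top Av=Q\int\{v^\top(x-\bar x)\}^2Ye^{x^\top\beta}\,dH.$$

Differentiate these expressions at $P_0$. The outer $Q$ contributes $g^2-\sigma^2$ and $V-\sigma^2$, respectively. The variation of $\bar x$ contributes nothing, since $P_0\{f(t)Y(t)e^{x(t)^\top\beta_0}\}=0$ for every $t$. The variations of $\beta$ and $H$ contribute elements of $\mathcal T$, because $\tilde\beta$ has kernel $I^{-1}\int(x-\bar x_0)dM$ and $\int a\,dH$ has kernel $\int(a/S_0)\,dM$ at fixed $\beta_0$.

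The kernel of $v^\top\Xi v$ thus lies in $g^2-V+\mathcal T$. It is also orthogonal to $\mathcal T$, since $\Xi$ vanishes at every Cox law. It therefore equals $k$.

The curvature $G_m$ is the minimum of the Hessian quadratic form over vectors supported on $\mathcal A$ with first entry one. The same calculation, with the PL estimator restricted to $\mathcal A$, gives

$$\dot G_{PL,P_0}\in V-\sigma^2+\mathcal T.\tag{A-4}$$

*Step 2: third-order agreement at a Cox law.* Let $P\in\mathcal N$ be a Cox law with parameter $\beta$, and fix $u\in\mathbb R^p$. In this step only, define $f,g,V$ from $(P,u)$ in place of $(P_0,v)$, and put $i_j=P\int f^jd\Lambda$. Along $\beta+tu$,

$$L_{PL}=\tfrac12i_2t^2+\tfrac16i_3t^3+O(t^4),\qquad u^\top U=-i_2t-\tfrac12i_3t^2+O(t^3).$$

The derivative of $u^\top W$ at $t=0$ is $-V-\int a\,dM$, where $a(\cdot)$ is the risk-set variance of $f$. The last integral is orthogonal to $g$, so $u^\top Bu=i_2-2tP(gV)+O(t^2)$.

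The multiplier is $-tu+O(t^2)$, and replacing it by $-tu$ changes $L_{EL}$ by $O(t^4)$. Expanding the logarithm gives

$$L_{EL}=\tfrac12i_2t^2+\{\tfrac12i_3+P(gV)-\tfrac13Pg^3\}t^3+O(t^4).$$

Itô's formula for the cube of $\int f\,dM$ gives $Pg^3=i_3+3P(gV)$. Hence $L_{EL}$ and $L_{PL}$ agree through third order.

*Step 3: comparison of the profiles.* For every $Q\in\mathcal N$, the difference $L_{EL}-L_{PL}$ vanishes with its gradient at $\tilde\beta(Q)$. Its Hessian there is $AB^{-1}A-A=-\Xi+O(\|\Xi\|^2)$. By Step 2, at points within $O(\|Q-P_t\|)$ of $\tilde\beta(Q)$,

$$\nabla(L_{EL}-L_{PL})=O(\|Q-P_t\|^2),\qquad\nabla^2(L_{EL}-L_{PL})=-\Xi(Q)+O(\|Q-P_t\|^2).$$

The two minimizers restricted to $\mathcal A$ are such points, so they differ by $O(\|Q-P_t\|^2)$. At $P_t$ we therefore have $\theta_{EL}=\theta_{PL}=t$, $\dot\theta_{EL}=\dot\theta_{PL}$ and $G_{EL}=G_{PL}$.

At $P_0$, Step 1 gives $\dot G_{EL}-\dot G_{PL}=-k$. Also $\mathcal L_m'''(0;P_0)$ is the third derivative of $L_m$ in direction $v$, so Step 2 gives $\Gamma_{EL}(P_0)=\Gamma_{PL}(P_0)$. Substitution in (A-1) proves (A-2), with $\omega=P_0\{g(\dot\Gamma_{EL}-\dot\Gamma_{PL})\}$.

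*Step 4: the PL kernel.* At $P_t$, the Cox estimator has kernel $\dot\theta_{PL}=\int f_t(dN-e^{tf}d\Lambda)$. Here $f_t$ is a linear combination of the covariates plus a deterministic function of time, and $f_t=f/\sigma^2+O(t)$. Thus

$$\dot\theta_{PL}=\int f_t\,dM-tV/\sigma^2+O(t^2),$$

and the first term belongs to $\mathcal T$. Setting $t=0$ gives $\dot R_{m,P_0}=g/\sigma^2$. Differentiating (A-1) and using (A-4) and $k\perp\mathcal T$ gives (A-3). $\square$

The next lemma uses an interpolation of the empirical law found in Jourdain and Tse (2021).

**Lemma A.3.** *Let $F$ be smooth on all laws, let $O_1,\dots,O_n$ be i.i.d. with law $Q$, and put $\rho_n=F(Q_n)-F(Q)-Q_n\dot F_Q$. Then $E\exp(cn|\rho_n|)\le2$, with $c$ independent of $n$ and $Q$.*

*Proof.* For martingale differences and $d\ge2$, Rio (2009) proved that $\|\sum X_j\|_d^2\le(d-1)\sum\|X_j\|_d^2$. Let $Q^{(i)}=n^{-1}\{\sum_{j\le i}\delta_{O_j}+(n-i)Q\}$. Taylor's formula gives

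$$F(Q^{(i)})-F(Q)=n^{-1}\sum_{j\le i}(\delta_{O_j}-Q)\dot F_{Q^{(j-1)}}+O(n^{-1}).$$

The $L^d$ norm of the left side is therefore at most $c(d/n)^{1/2}$. The same bound applies to the smooth functional $Q'\mapsto\dot F_{Q'}(o)$, uniformly in $o$.

Since $O_j$ is independent of $Q^{(j-1)}$, the martingale differences $X_j=(\delta_{O_j}-Q)(\dot F_{Q^{(j-1)}}-\dot F_Q)$ satisfy $\|X_j\|_d\le c(d/n)^{1/2}$. Now $n\rho_n=\sum X_j+O(1)$, so $\|n\rho_n\|_d\le cd$. Summing the exponential series proves the claim. $\square$

The log likelihood ratio of $P_b$ to $P_0$ is

$$\ell_b=b\int f\,dN-\int(e^{bf}-1)\,d\Lambda=bg-\tfrac12b^2V+O(b^3).\tag{A-5}$$

The following lemma is a local form of the tilting argument based on the I-projection of Csiszár (1975).

**Lemma A.4.** *Let $R$ be smooth on all laws, with $R(P_0)=0$ and $P_0\dot R_{P_0}^2>0$. For $(b,r)$ near zero, there are a law $Q^*$ and numbers $\mu,J$, smooth in $(b,r)$, such that*

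$$R(Q^*)=r,\qquad\log(dQ^*/dP_b)=\mu\dot R_{Q^*}+J.$$

*Moreover $J=\min\{KL(Q|P_b):R(Q)=r\}$ and $\partial J/\partial r=\mu$. The multiplier $\mu$ vanishes at $r=R(P_b)$, and $\partial\mu/\partial r=1/P_0\dot R_{P_0}^2$ at the origin. For large $n$, uniformly in $(b,r)$ and for either sign,*

$$P_b[\mu\{R(Q_n)-r\}\ge0]\le2e^{-nJ},\qquad P_b[0<\pm\{R(Q_n)-r\}<n^{-1/2}]\ge ce^{-nJ-2|\mu|\sqrt n}.\tag{A-6}$$

*Proof.* For a bounded function $u$, let $dQ\propto e^u\,dP_b$, and consider the equations $u=\mu\dot R_Q$ and $R(Q)=r$. Their derivative in $(u,\mu)$ at the origin is the invertible map

$$(u,\mu)\mapsto\big(u-\mu\dot R_{P_0},\,P_0(u\dot R_{P_0})\big).$$

The implicit function theorem in the supremum norm gives $Q^*$, $\mu$ and the stated properties of $\mu$. Put $J=KL(Q^*|P_b)$. Differentiating gives $\partial_rJ=\mu\,\partial_rR(Q^*)=\mu$.

If $R(Q)=r$, Pinsker's inequality gives $|Q\dot R_{Q^*}|\le c\,KL(Q|Q^*)$. Hence, for small $\mu$,

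$$KL(Q|P_b)=J+KL(Q|Q^*)+\mu Q\dot R_{Q^*}\ge J.$$

The likelihood ratio of the sample under $P_b$ relative to $Q^*$ is $\exp[-nJ-n\mu\{R(Q_n)-r-\rho_n\}]$. Lemma A.3 gives the upper bound in (A-6). By that lemma and the Berry–Esseen theorem, the event $\{0<\pm\sqrt n(R(Q_n)-r)<1,\ \sqrt n|\rho_n|\le1\}$ has $Q^*$-probability bounded away from zero. This gives the lower bound. $\square$

Write $J_m(b,r)$ for the function $J$ belonging to $R_m$, and put $\epsilon=|b|+|r|$. Since $\dot R_{m,P_0}=g/\sigma^2$,

$$\mu_m=\sigma^2(r-b)+O(\epsilon^2),\qquad J_m=\tfrac12\sigma^2(r-b)^2+O(\epsilon^3).\tag{A-7}$$

**Lemma A.5.** *We have $J_{EL}(b,r)-J_{PL}(b,r)=\Omega(b,r)+O(\epsilon^5)$, where*

$$\Omega(b,r)=\sigma^2\omega(b-r)r^3+\tfrac12\kappa r(b-r)^2\big[\{b+(2\kappa-1)r\}D-\kappa rK\big].$$

*Proof.* Let $Q^*$ and $\mu$ belong to $R_{PL}$. By (A-5) and (A-7), $\log(dQ^*/dP_r)=O(\epsilon^2)$. It follows that

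$$\log(dQ^*/dP_r)=\ell_b-\ell_r+\mu\dot R_{PL,P_r}+\text{constant}+O(\epsilon^3).$$

Using $P_0k=P_0(kg)=0$ and (A-3), we obtain

$$(Q^*-P_r)k=-\tfrac12(b-r)\{b+(2\kappa-1)r\}D+O(\epsilon^3).$$

Expanding $\Delta$ at $P_r$ by (A-2) now gives

$$\Delta(Q^*)=\omega r^3+\frac{\kappa r(b-r)}{2\sigma^2}\{b+(2\kappa-1)r\}D+O(\epsilon^4).\tag{A-8}$$

Put $z=\mu\dot\Delta_{Q^*}$. Then $Q^*z=0$ and $z=\kappa r(b-r)k+O(\epsilon^3)$.

For any $Q$ with $R_{EL}(Q)=r$, Pinsker's inequality gives $Q\dot R_{EL,Q^*}=-\Delta(Q^*)+O\{KL(Q|Q^*)\}$. Since $\dot R_{PL}=\dot R_{EL}-\dot\Delta$,

$$KL(Q|P_b)-J_{PL}=\{1+O(\epsilon)\}KL(Q|Q^*)-Qz-\mu\Delta(Q^*).\tag{A-9}$$

For $a=1-c\epsilon$, the Gibbs variational inequality gives

$$a\,KL(Q|Q^*)-Qz\ge-a\log Q^*e^{z/a}=-\tfrac12Q^*z^2+O(\epsilon^5).$$

To attain this bound, take $dQ\propto e^{z+yg}dQ^*$ with $y\in\mathbb R$. Since $k\perp g$,

$$R_{EL}(Q)-r=y\{1+O(\epsilon)\}+O(\epsilon^3+y^2),$$

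which vanishes for some $y=O(\epsilon^3)$. For this law, $KL(Q|Q^*)=\frac12Q^*z^2+O(\epsilon^5)$ and $Qz=Q^*z^2+O(\epsilon^5)$.

Minimizing (A-9) therefore yields

$$J_{EL}-J_{PL}=-\mu\Delta(Q^*)-\tfrac12\kappa^2r^2(b-r)^2K+O(\epsilon^5).$$

Substituting (A-7) and (A-8) completes the proof. $\square$

*Proof of Theorem 2.1.* Hoeffding's inequality gives $P_b(Q_n\notin\mathcal N)\le ce^{-c'n}$, uniformly for small $b$. This is negligible, because $J_m=O(\epsilon^2)$. By Lemmas A.1 and A.4, for $n^{-1/2}\le r<R_m(P_b)=b+O(b^2)$,

$$-\log FP_m=n\min_\pm J_m(0,\pm r)+O(1+r\sqrt n),\qquad-\log FN_m=nJ_m(b,r)+O(\sqrt n).\tag{A-10}$$

Thus $E^+_m$ is continuous and increasing in $r$, with one-sided derivatives $\sigma^2r+O(r^2)$. Likewise $E^-_m$ is decreasing, with derivative $\sigma^2(r-b)+O(b^2)$. Since $\Omega(0,r)$ is even in $r$, Lemma A.5 shows that at a common threshold

$$E^+_{EL}-E^+_{PL}=\Omega(0,r)+O(b^5),\qquad E^-_{EL}-E^-_{PL}=\Omega(b,r)+O(b^5).\tag{A-11}$$

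In part (a), both thresholds equal $sb+O(b^2)$. Matching the false-positive exponents gives $r_{EL}-r_{PL}=-\Omega(0,sb)/(\sigma^2sb)+O(b^4)$. The difference in false-negative exponents is then

$$\Omega(b,sb)+\frac{1-s}s\,\Omega(0,sb)+O(b^5).$$

The terms containing $\omega$ cancel, and the rest is (2.3).

In part (b), $E^+_m$ and $E^-_m$ cross at $r=b/2+O(b^2)$. Each penalty is nondecreasing in $\gamma$ and vanishes at zero. Hence $FP_m$ is nonincreasing and $FN_m$ is nondecreasing over all $\gamma>0$, and $E^*_m$ is the height of the crossing. The slopes there are $\pm\sigma^2b/2+O(b^2)$. By (A-11), the two heights differ by

$$\tfrac12\{\Omega(0,b/2)+\Omega(b,b/2)\}+O(b^5),\tag{A-12}$$

which is (2.4). $\square$

### A.2 Proof of Theorem 2.2

The assertion about $FP_m$ follows from (A-7) and (A-10).

When $\mathcal A=\{1,\dots,p\}$, both $\theta_m$ equal $\tilde\beta_1$. By (A-1), the functionals $R_{EL}$ and $R_{PL}$ have the same zero set, so $J_{EL}(b,0)=J_{PL}(b,0)$. Denote this value by $J_0$, and put $d_m=-\partial_rJ_m(b,0)>0$. Since $\sqrt n=o(nr_n)$ and $r_n\to0$, (A-10) gives, for each fixed $c>0$,

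$$\log FN_m(c\gamma_n)=-nJ_0+c\,d_m\,nr_n+o(nr_n).$$

The function $J_{EL}-J_{PL}$ is smooth, and Lemma A.5 identifies its Taylor polynomial of degree four. Hence

$$d_{PL}-d_{EL}=\partial_r\Omega(b,0)+O(b^4)=\tfrac12\kappa Db^3+O(b^4),$$

which proves (2.5).

If $D>0$, choose $1<c_b<d_{PL}/d_{EL}$. The first inequality makes the ratio of false-positive probabilities tend to zero, and the second does the same for false negatives. The case $D<0$ is symmetric. $\square$

### A.3 Proof of Theorem 2.3

In the one-covariate design, $\xi$ is independent of $(Z,\delta)$ under $P_0$, and $f=\xi\varphi$. The space $\mathcal T$ is spanned by $\xi\int\varphi\,dM$ and the integrals $\int a\,dM$. Since $\int\varphi\,dM=\delta\varphi(Z)-\Phi(Z)$,

$$g^2-V=\xi^2\int(\varphi^2-2\varphi\Phi)\,dM.$$

For bounded deterministic functions $u,u'$, the martingale property gives

$$E\Big(\int u\,dM\int u'\,dM\Big)=\int uu'\,d\nu,\qquad E\Big\{Y(t)\int u\,dM\Big\}=-P_0(Z\ge t)\int_0^tu.\tag{A-13}$$

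Write $\xi^2=1+m_3\xi+\zeta$, where $m_3=E\xi^3$. Then $\zeta$ is orthogonal to $1$ and $\xi$. Put $w=E\zeta^2$. If $m_3=0$, then $k=\zeta\int(\varphi^2-2\varphi\Phi)dM$, and (A-13) gives (3.1).

Now let $\varphi\equiv1$, allow any $m_3$, and put $a_j=\int t^jd\nu$. Projection gives

$$k=\zeta\int(1-2t)\,dM-2m_3\xi\int(t-a_1/a_0)\,dM.$$

By (A-13),

$$K=w(a_0-4a_1+4a_2)+4m_3^2(a_2-a_1^2/a_0),\qquad D=w(a_2-a_1)+m_3^2(a_2-2a_1^2/a_0).$$

Consequently

$$K-4D=wa_0+4m_3^2a_1^2/a_0.$$

This is positive unless $w=m_3=0$, that is, unless $\xi^2=1$ almost surely. Also $K>0$, since $K=0$ would force $D=0$. For $m_3=0$, (3.2) gives $K>5D$, and taking $C\equiv\tau\to\infty$ gives $K/D\to5$.

To see that $4$ is sharp, let $\xi$ take two values with unequal probabilities, so that $w=0$ and $m_3\ne0$. Let $C=1$ with probability $\eta^{3/2}$, and $C=\eta$ otherwise. As $\eta\to0$, we have $a_0\sim\eta$, while $a_1$ and $a_2$ are of exact order $\eta^{3/2}$. Thus $a_1^2/a_0=o(a_2)$, so $D>0$ and $K/D\to4$.

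The statements about $s$ follow from the bracket in (2.3). $\square$

### A.4 Proof of Theorem 2.4

Let $\beta^*$ be the true parameter and $\mathcal S$ its support. Let $P^\circ$ be the law with all coefficients zero. Its information matrix is $\sigma^2$ times the identity. We work in a fixed small neighborhood $\mathcal N$ of $P^\circ$. Define

$$\mathcal C_m(\mathcal S')=\min_{\operatorname{supp}\beta\subset\mathcal S'}L_m(\beta;Q_n)+\gamma^2|\mathcal S'|.$$

Selection fails if $\mathcal C_m(\mathcal S')<\mathcal C_m(\mathcal S)$ for some $\mathcal S'$. It succeeds if the reverse strict inequality holds for every $\mathcal S'\ne\mathcal S$.

*Step 1: single changes.* Preferring $\mathcal S\cup\{j\}$ to $\mathcal S$ is a false positive in the sense of Section 2.1. Here $j$ plays the role of the first coordinate, $\mathcal A=\mathcal S\cup\{j\}$, and $P_0$ is the true law.

Preferring $\mathcal S\setminus\{j\}$ is a false negative, with $\mathcal A=\mathcal S$ and with $P_0$ obtained by setting $\beta^*_j$ to zero. Under this null law, $\xi_j$ is independent of all other observed variables. Hence $f=x_j$, and $P_b$ is the true law.

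Both null laws are within $O(b)$ of $P^\circ$. The lemmas apply to them uniformly, since their constants depend only on bounds for the kernels and the inverse information. The quantities $\sigma,K,D,\omega$ are expressed through these kernels, so they differ by $O(b)$ from their values at $P^\circ$.

*Step 2: the constants at $P^\circ$.* These equal the constants of the one-covariate design, whatever $j$ and $\mathcal A$ are. For $K$ and $D$, this holds because the additional scores $\xi_i\int\varphi\,dM$, $i\neq j$, are orthogonal to every function of $(\xi_j,Z,\delta)$.

For $\omega$, consider the law whose only nonzero coefficient is $\beta_j=t$. At the argument $\beta=0$ and for $i\ne j$, both the $i$th coordinate of $W$ and the $\beta_i$-derivative of its $j$th coordinate equal $\xi_i$ times a function of $(\xi_j,Z,\delta)$. The additional multipliers therefore vanish, and $\partial L_m/\partial\beta_i=0$ for both methods. By local strict convexity, $\beta=0$ is the minimizer subject to $\beta_j=0$. Thus $R_m$ has the same value at this law as in the one-covariate design, and (A-2) gives the same $\omega$.

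By exchangeability, all inclusions have one exponent and all omissions have another. These exponents cross at a value $\gamma_m$ with $2\gamma_m^2=\sigma^2b^2/4+O(b^3)$. Their slopes in $\gamma$ there are $\pm\sigma b/\sqrt2+O(b^2)$, and their common value is $\mathcal E_m=\sigma^2b^2/8+O(b^3)$. The argument leading to (A-12) gives

$$\mathcal E_{EL}-\mathcal E_{PL}=(2D-K)b^4/128+O(b^5).$$

The inclusion and omission events are monotone in $\gamma$, in opposite directions. Hence $\Pi_m\ge\exp\{-n\mathcal E_m+o(n)\}$.

*Step 3: multiple changes.* Take $\gamma=\gamma_m$, and put $y=\{\tilde\beta(Q_n)-\beta^*\}/b$. Choose finitely many unit vectors $u$ such that $\|y\|>0.6$ implies $u^\top y\ge0.55$ for one of them. Apply Lemma A.4 to each functional $u^\top(\tilde\beta-\beta^*)$, with a cutoff, at the true law. This gives

$$P(Q_n\notin\mathcal N\text{ or }\|y\|>0.6)\le c\exp[-n\{0.55^2\sigma^2b^2/2+O(b^3)\}],$$

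which is negligible relative to $e^{-n\mathcal E_m}$.

The neighborhood and the parameter ball can be chosen, independently of $b$, so that the Hessians of $L_m$ are within any given $\eta$ of $\sigma^2$ times the identity. On the remaining event,

$$\frac{2\{\mathcal C_m(\mathcal S')-\mathcal C_m(\mathcal S)\}}{\sigma^2b^2}=\sum_{i\in\mathcal S\setminus\mathcal S'}\{(1+y_i)^2-\tfrac14\}+\sum_{i\in\mathcal S'\setminus\mathcal S}(\tfrac14-y_i^2)+O(\eta+b).$$

Every summand is at least $\frac14-y_i^2$. If $\mathcal S'$ differs from $\mathcal S$ in two or more places, the right side is at least $0.5-0.36-O(\eta+b)$, which is positive for small $\eta$ and $b$.

Only single changes therefore contribute to the exponent. A union bound gives $\Pi_m\le\exp\{-n\mathcal E_m+o(n)\}$, which proves (2.6). The last assertion follows because Theorem 2.3 gives $K>\max(4D,0)\geq2D$. $\square$
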